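# A PTAS for Admission Control and Non-Concave Rate Allocation over A Generalized Symmetric Polymatroid

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a multi-access Gaussian channel cannot meet the minimum rates of all its users, some users must be turned away, and rate allocation is no longer a concave problem. This paper studies the maximization of a sum of non-negative, non-decreasing, right-continuous utilities over a generalized symmetric polymatroid. The utilities are given by value and inverse oracles, and any user may be left unserved. We present a deterministic polynomial-time approximation scheme (PTAS) whose output satisfies every capacity constraint exactly. For users with fixed demands, the running time is $n^{O(1/\varepsilon)}$. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, even for the Gaussian channel with unit weights. The main tool is a decomposing method that may forget which users it has already served. It also yields a PTAS for the generalized incremental knapsack problem.**

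## I. Introduction

Consider a set $E$ of $n$ users transmitting to a single-antenna base station over a Gaussian channel, and let $p_j>0$ be the received power of user $j$ relative to the noise. The achievable rates [14] form the polytope

$$\Omega:=\Big\{x\in\mathbb R_+^E:\ \sum_{j\in S}x_j\le\phi\Big(\sum_{j\in S}p_j\Big),\ \forall S\subseteq E\Big\}\tag{1}$$

with $\phi(t)=\ln(1+t)$. We allow any continuous, concave and non-decreasing $\phi$ with $\phi(0)=0$, and call $\Omega$ a *generalized symmetric polymatroid*.

Wan, Wang, Yuan, Zhang and Mao [16] observed that a user often gains nothing from a rate below some minimum $a_j$, and nothing more from a rate above some maximum $b_j$. They gave a quadratic-time algorithm that maximizes a weighted $\theta$-fair utility over $\Omega$ subject to $a\le x\le b$. It presupposes that $a\in\Omega$. In an overloaded channel this fails, and the base station must also decide whom to serve. The utility of user $j$ then has the form

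$$f_j(x_j)=\begin{cases}0,&\text{if }x_j<a_j;\\ g_j(\min\{x_j,b_j\}),&\text{if }x_j\ge a_j,\end{cases}\tag{2}$$

which is generally not concave even when $g_j$ is. Discrete coding rates and sigmoidal utilities cause the same difficulty.

All of these are instances of the problem **Monotone Rate Allocation (MRA)**:

$$\max_{x\in\Omega}\ \sum_{j\in E}f_j(x_j),\tag{3}$$

where each $f_j:\mathbb R_+\to\mathbb R_+$ is non-decreasing and right-continuous. In (2), $g_j$ may be a $\theta$-fair utility with $\theta<1$. For $\theta\ge1$ it must first be shifted to be non-negative on $[a_j,b_j]$, and our guarantee refers to the shifted objective. The special case in which each $g_j$ is a constant $w_j\ge 0$ is called **Admission Control (AC)**.

Concave utilities are well understood. They are handled over any polymatroid by Groenevelt's decomposing method [5], and over (1) with box constraints by the fast algorithms for fair and linear utilities in [16], [17]. Non-concave utilities have been approached by pricing [9] and by convex relaxation [15]. The additive error bound of [15] grows with the number of active constraints, which can be $n$ in (1). Hardness is known for a different problem on this channel, the assignment of users to time slots at minimum power [12]. We know of no earlier approximation scheme for **MRA** or **AC**.

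The closest algorithmic work concerns the *generalized incremental knapsack problem*, in which a knapsack grows over time and the profit of an item depends on when it is inserted. Aouad and Segev [1] gave a PTAS for profits of product form. For general profits, Faenza, Segev and Zhang [3] gave a $(1/2-\varepsilon)$-approximation and a quasi-polynomial-time scheme, leaving the existence of a PTAS open.

This paper determines how well **MRA** can be approximated in polynomial time.

- **MRA** has a deterministic $(1-\varepsilon)$-approximation with running time $(n/\varepsilon)^{O(\varepsilon^{-3}\log(2/\varepsilon))}$ (Theorem 5.3). The output lies in $\Omega$, and the running time does not depend on the range of the powers.
- For **AC** the running time improves to $n^{O(1/\varepsilon)}$ (Theorem 3.2). Under the Exponential Time Hypothesis (ETH) the exponent cannot be $o(1/\varepsilon)$, even for the Gaussian channel with unit weights (Theorem 3.3).
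- The same method gives a PTAS for the generalized incremental knapsack problem, and, for rational powers, a PTAS for the best single decoding order (Corollaries 5.4 and 5.5).

There are two obstacles. First, the constraints couple total power with total rate at many different scales, so direct rounding destroys feasibility. Second, feasibility is checked in the order of $x_j/p_j$, which depends on the unknown rates. A dynamic program along this order meets each user many times, and seems to need the whole set of users served so far.

Our main idea removes this need. At certain checkpoints we serve a greedily chosen set of weak users whose total power far exceeds that of all forgotten users. The greedy set has a short description, and its value pays for every forgotten user that is later counted again. We combine this idea with three classical tools: shifting [6], linear grouping [4], and the rounding and trimming of dynamic programs [7]. Decomposition by scales of item size was used in [3].

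Running times count arithmetic operations, evaluations of $\phi$ and $f_j$, and evaluations of $f_j^{-1}(y):=\min\{x\ge0:f_j(x)\ge y\}$, which is $\infty$ if no such $x$ exists. For step utilities with rational data, all numbers stay rational of polynomial length, and $\phi$ is used only in tests $X\le\phi(Q)$. For rational $X$ and $Q>0$ of total length $N$, one has $|X-\ln(1+Q)|\ge2^{-N^{O(1)}}$ [11]. So for the Gaussian channel with such utilities, our schemes are also polynomial in the bit model.

We write $[m]=\{1,\dots,m\}$, $s^+=\max\{s,0\}$ and $p(S)=\sum_{j\in S}p_j$. Throughout, $0<\varepsilon<1$, and $k\ge2$ is an integer that controls the accuracy.

## II. Fundamentals of Power Profiles

In this section, we recast rate allocation as the assignment of users to finitely many levels.

### A. Lists And Profiles

Fix *slopes* $\lambda_1>\dots>\lambda_L\ge0$ and *caps* $0\le W_1\le\dots\le W_L\le\infty$. The caps are infinite for **MRA** and **AC**; finite caps serve the applications in Section V-C.

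A *piece* consists of a power $q\ge0$ and a *level* $\ell\in[L]$. Its rate is $\lambda_\ell q$. A *list* is a sequence of pieces with non-decreasing levels. It is *feasible* if every non-empty prefix, with total power $Q$, total rate $X$ and last level $\ell$, satisfies

$$X\le\phi(Q)\quad\text{and}\quad Q\le W_\ell.\tag{4}$$

The *profile* of a list is the function $Q(\ell)$ giving the total power of its pieces at levels at most $\ell$.

The first part of the next lemma is the known prefix test for generalized symmetric ranks [5], [14], [16].

*Lemma 2.1:* Consider a feasible list.

1) Every set of its pieces, with total power $Q$ and total rate $X$, satisfies $X\le\phi(Q)$.
2) Every list whose profile is pointwise no larger is also feasible.

Proof. For $\lambda\ge0$ let $\psi(\lambda)=\sup_{t\ge0}(\phi(t)-\lambda t)$. For any list, let $H(\lambda)=\sum q(\lambda_\ell-\lambda)^+$, summed over its pieces $(q,\ell)$.

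Suppose all prefixes satisfy $X\le\phi(Q)$. The pieces with slope above $\lambda$ form a prefix, for which $H(\lambda)=X-\lambda Q\le\psi(\lambda)$.

Conversely, suppose $H\le\psi$, and take any set of pieces with $Q>0$. Let $\lambda\ge0$ be a supergradient of $\phi$ at $Q$. Then

$$X-\lambda Q\le H(\lambda)\le\psi(\lambda)=\phi(Q)-\lambda Q.$$

This proves the first part. It also shows that a list is feasible if and only if $H\le\psi$ and $Q(\ell)\le W_\ell$ for all $\ell$. With $\lambda_{L+1}=0$,

$$H(\lambda)=\sum_{\ell=1}^LQ(\ell)\big[(\lambda_\ell-\lambda)^+-(\lambda_{\ell+1}-\lambda)^+\big].$$

The brackets are non-negative, so the second part follows. ■

### B. Level Assignment

In the problem **Level Assignment (LA)**, each user $j$ has integer values

$$V\ge v_j(1)\ge\dots\ge v_j(L)\ge0.$$

An *assignment* is a map $\sigma:S\to[L]$, where $S\subseteq E$ is the set of users it *serves*. Its value is $\sum_{j\in S}v_j(\sigma(j))$. It is feasible if the pieces $(p_j,\sigma(j))$, sorted by level, form a feasible list. By Lemma 2.1, the order within a level does not matter. The goal is a feasible assignment of maximum value.

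*Lemma 2.2:* An instance of **MRA** reduces in time polynomial in $n$ and $k$ to an instance of **LA** with $L\le kn^2$ and $V\le kn$, such that a $\beta$-approximation for the latter gives a $\beta(1-1/k)$-approximation for the former.

Proof. Let $U=\max_jf_j(\phi(p_j))$. The optimum is at least $U$, and no user has utility above $U$ anywhere in $\Omega$. We may assume $U>0$.

Put $\mu=U/(kn)$ and $x_{ji}=f_j^{-1}(i\mu)$ for $i\in[kn]$. The slopes are the distinct finite numbers $x_{ji}/p_j$. Let $v_j(\ell)$ be the largest $i$ with $x_{ji}\le\lambda_\ell p_j$, or $0$ if there is none.

Given a feasible assignment $\sigma$, give each served user the rate $\lambda_{\sigma(j)}p_j$ and all other users the rate $0$. By Lemma 2.1 and the monotonicity of $\phi$, this vector lies in $\Omega$. Its utility is at least $\mu$ times the value of $\sigma$.

Conversely, let $x$ be optimal and $i_j=\lfloor f_j(x_j)/\mu\rfloor$. Serve each user with $i_j\ge1$ at the slope $x_{ji_j}/p_j$. No rate increases, so this assignment is feasible. Its value times $\mu$ falls short of the optimum by at most $n\mu=U/k$. ■

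## III. Admission Control

In this section we treat fixed demands, where only the first obstacle is present.

### A. The Strongest Users

Consider users $1,\dots,m$ in a given order, each carrying a non-negative value. We scan them while maintaining the set $T_t$ of the $k$ strongest users in $[t]$. For $t\le k$, $T_t=[t]$. For $t>k$, $T_t$ is obtained from $T_{t-1}\cup\{t\}$ by removing a user of least power. That user is said to be *released* at step $t$, and its power is denoted by $r_t$. Set $r_t=0$ for $t\le k$, and

$$P_t=p([t]),\qquad R_t=\sum_{s\le t}r_s,\qquad u_t=\max_{s\le t}r_s.$$

*Lemma 3.1:* Some set $D_1\subseteq[m]$ carries at most a $1/k$ fraction of the total value and has the following property: for every $t>k$, the set $T_t\cap D_1$ contains a user of power at least $u_t$.

Proof. Give the first $k$ users distinct colors. When a later user enters $T_t$, give it the color of the user it displaces. Then $T_t$ contains all $k$ colors for every $t\ge k$. Let $D_1$ be a color class of least value. Every member of $T_t$ is at least as strong as every user released by step $t$. ■

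### B. An Approximation Scheme for Fixed Demands

*Theorem 3.2:* **AC** has a deterministic $(1-\varepsilon)$-approximation with running time $n^{O(1/\varepsilon)}$.

Proof. Let $k=\lceil2/\varepsilon\rceil$, and discard the users with $a_j>\phi(p_j)$. As in Lemma 2.2, round the weights to integers at most $kn$, losing a factor $1-1/k$. Sort the users by non-increasing slope $a_j/p_j$, and define

$$\mathcal M=\{p(A)+ip_j/n:\ A\subseteq E,\ |A|\le k,\ j\in E,\ i\in\{0,\dots,n^2\}\}.$$

A sequence $0=M_0\le M_1\le\dots\le M_n$ in $\mathcal M$ defines a list whose $j$-th piece has power $M_j-M_{j-1}$ and the slope of user $j$. The sequence *admits* user $j$ if this power is at least $p_j$. If the list is feasible, then by Lemma 2.1 all admitted demands can be met.

A best sequence with a feasible list is found by dynamic programming. For each $j$, each $M_j$ and each admitted weight, keep a feasible prefix of least total rate. This takes $n^{O(k)}$ time.

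It remains to exhibit a good sequence. Renumber the users of an optimal solution as $1,\dots,m$, in the sorted order, and give every other user a piece of power $0$. Take $D_1$ from Lemma 3.1. Let $B_t=0$ for $t\le k$. For $t>k$, obtain $B_t$ from $B_{t-1}$ by adding $r_t$ if the released user is not in $D_1$, and then rounding up to a multiple of $u_t/n$. Then $B_t\le nu_t$, so

$$N_t:=p(T_t\setminus D_1)+B_t\in\mathcal M.$$

The difference $N_t-p([t]\setminus D_1)$ is the accumulated rounding error. It is non-decreasing, so the sequence $(N_t)$ is non-decreasing and admits every user of $[m]\setminus D_1$. The error is also at most $u_t\le p([t]\cap D_1)$. Hence $N_t\le P_t$, and the list is feasible by Lemma 2.1. The overall ratio is at least $(1-1/k)^2\ge1-\varepsilon$. ■

### B′. Hardness

In the problem $\kappa$-SUM we are given integers $z_1,\dots,z_n$ and $z_0$, and must decide whether some $\kappa$ of $z_1,\dots,z_n$ sum to $z_0$. It is NP-hard when $\kappa$ is part of the input, and W[1]-hard with parameter $\kappa$ [2]. Under ETH it cannot be solved in time $n^{o(\kappa)}$, even for numbers of $O(\kappa\log n)$ bits [13]. Kulik and Shachnai [8] used it to prove hardness for the knapsack problem with two constraints. Here the curvature of one constraint plays the role of both.

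*Theorem 3.3:* For $\phi(t)=\ln(1+t)$, rational data and unit weights, **AC** is NP-hard. On inputs of length $N$, it has no $(1-\varepsilon)$-approximation with running time

1) $(N/\varepsilon)^{O(1)}$, unless P = NP;
2) $F(\varepsilon)N^{O(1)}$ for a computable $F$, unless FPT = W[1];
3) $N^{o(1/\varepsilon)}$, unless ETH fails.

Proof. Given an instance of $\kappa$-SUM, let

$$y_j=\kappa z_j-z_0,\qquad Y=1+\max_j|y_j|,\qquad \eta=\frac1{12\kappa Y}.$$

Compute a rational $c$ with $\ln2-\eta^2/20\le c\le\ln2$, and define the positive numbers

$$p_j=\frac{1+\eta y_j}{\kappa},\qquad a_j=\frac{c+\eta y_j/2}{\kappa}.$$

First let $|S|=\kappa$ and $d=\eta(\sum_{j\in S}z_j-z_0)$. Then $|d|\le1$, $p(S)=1+d$ and $a(S)=c+d/2$. If $d=0$, then $a(S)\le\phi(p(S))$. Otherwise $|d|\ge\eta$, and since $\phi''\le-1/9$ on $[0,2]$,

$$\phi(p(S))\le\ln2+d/2-d^2/18<a(S).$$

Next let $|S|=\alpha\kappa$ with $0<\alpha\le1-1/\kappa$. Since $\phi''\le-1/4$ on $[0,1]$, we have $\phi(\alpha)\ge\alpha\ln2+\alpha/(8\kappa)$. As $\phi$ is $1$-Lipschitz,

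$$\phi(p(S))-a(S)\ge\frac{\alpha}{8\kappa}-\alpha\eta Y-\frac{\alpha\eta Y}2=0.$$

So a set of $\kappa$ users can be admitted exactly when its numbers sum to $z_0$. Subsets of admissible sets are admissible. Hence an approximation with $\varepsilon=1/(2\kappa)$ admits at least $\kappa$ users if and only if the answer to $\kappa$-SUM is yes. ■

The form (1) of the rank function matters. Given a graph, treat the vertices as users, with the polymatroid rank $\sum_e\log_2(1+|S\cap e|)$ and demands equal to the degrees. The admissible sets are exactly the independent sets. So over general polymatroids, admission control is NP-hard to approximate within $n^{1-\varepsilon}$ [18].

## IV. A Decomposing Method with Bounded Memory

We now turn to **LA**. We split a solution into stages that communicate only through short descriptions, at the price of serving some users more than once.

### A. Checkpoints And Plans

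Let

$$\mathcal B=\Big\{\frac{2^ip_j}{4(k+2)}:\ j\in E,\ i\in\{0,\dots,\lfloor\log_2n\rfloor\}\Big\}.$$

A *checkpoint* is a triple $c=(\ell,A,B)$ with $\ell\in[L]$, $A\subseteq E$, $|A|\le k$ and $B\in\mathcal B$. There is also the *initial checkpoint* $c_0=(1,\emptyset,0)$.

Given a checkpoint, sort the users with $p_j\le B$ by non-increasing $v_j(\ell)/p_j$, breaking ties by a fixed order. The *greedy set* $C$ is the shortest prefix of power at least $kB$, or the whole sequence if no such prefix exists. Thus $p(C)\le(k+1)B$. The *memory* and the *budget* of the checkpoint are

$$Z=A\cup C,\qquad M=p(Z)+B.$$

The initial checkpoint has empty memory and budget $0$. Primes and subscripts on a checkpoint carry over to $\ell,A,B,C,Z,M$.

Let $c$ and $c'$ be checkpoints with $\ell\le\ell'$, $B'>0$ and $B'\ge4B$. A *stage* from $c$ to $c'$ is an assignment, serving a set $S$, such that

- (S1) all its levels lie in $[\ell,\ell']$;
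- (S2) $S\cap Z=\emptyset$ and $Z'\subseteq Z\cup S$;
- (S3) $M+p(S)\le M'$.

The list of the stage consists of the pieces of its users, followed by a padding piece of power $M'-M-p(S)$ at level $\ell'$. A *final stage* from $c$ need only use levels at least $\ell$ and avoid $Z$. It has no padding.

A *plan* consists of checkpoints $c_0,c_1,\dots,c_h$, a stage $\sigma_i$ from $c_{i-1}$ to $c_i$ for each $i\in[h]$, and a final stage $\sigma_{h+1}$ from $c_h$. It is *feasible* if the concatenation of the lists of its stages is feasible. Note that the first $i$ lists have total power exactly $M_i$.

The *nominal value* of a plan is the sum of the values of its stages. A user who has dropped out of the memory may be served again, and is then counted again. The next lemma shows that this inflates the value only slightly.

*Lemma 4.1:* Given a feasible plan, serve each user at the level of its first appearance. The resulting assignment is feasible, and the nominal value of the plan is at most $1+2/k$ times the value of this assignment.

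Proof. Feasibility follows from Lemma 2.1. Let $F_i$ be the set of users served in the first $i$ stages. By (S2), (S3) and induction, $Z_i\subseteq F_i$ and $p(F_i)\le M_i$. Hence

$$p(F_i\setminus Z_i)\le B_i.$$

Let $J$ be the set of users of $F_i$ that $\sigma_{i+1}$ serves again, and suppose $J\ne\emptyset$. By (S2), $J\subseteq F_i\setminus Z_i$, so $p(J)\le B_i$. Every $j\in J$ was therefore eligible for $C_i$ but not chosen. It follows that $p(C_i)\ge kB_i$, and that

$$\frac{v_j(\ell_i)}{p_j}\le\pi_i:=\min_{e\in C_i}\frac{v_e(\ell_i)}{p_e},\qquad\forall j\in J.$$

The stage $\sigma_{i+1}$ uses levels at least $\ell_i$, so it collects value at most $\pi_iB_i$ from $J$.

We charge this amount to $C_i^*:=C_i\setminus(C_1\cup\dots\cup C_{i-1})$. Since $B_1+\dots+B_{i-1}\le B_i/3$,

$$p(C_i^*)\ge kB_i-(k+1)B_i/3\ge kB_i/2.$$

Each $e\in C_i^*$ belongs to $F_i$, so it first appears at a level at most $\ell_i$, with value at least $\pi_ip_e$. Thus $\pi_iB_i$ is at most $2/k$ times the value of $C_i^*$ in the resulting assignment. The sets $C_i^*$ are disjoint, and summing over $i$ proves the lemma. ■

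### B. Existence of A Simple Plan

Define

$$\delta=\frac1{24k},\qquad\Gamma=48(k+2),\qquad\Lambda=1+\lceil\ln\Gamma\rceil,$$

$$G=1+48k(k\Lambda+1),\qquad K=(k+1)G=O(k^3\log k).$$

A *simple stage* is a stage whose users are divided into at most $K$ *named* users and any number of *anonymous* users, where the anonymous users occupy at most $K$ distinct levels.

A *variant* of a simple stage is an assignment that

- satisfies (S1) and (S2), or the conditions on a final stage if the stage is final;
- serves the same named users at the same levels, all its other users being anonymous;
- has at least the same value; and
- has at each level at most $1+\delta$ times as much anonymous power.

In particular, a simple stage is a variant of itself.

*Theorem 4.2:* Let $\mathrm{OPT}$ be the optimum of **LA**. There is a plan of simple stages, with nominal value at least $(1-3/k)\mathrm{OPT}$, such that replacing its stages by arbitrary variants always gives a feasible plan.

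Proof. Let $\sigma^*$ be an optimal assignment, and number its users $1,\dots,m$ by non-decreasing level. Each carries its value under $\sigma^*$. We use the notation of Section III-A, with all sums equal to $0$ at $t=0$.

**Step 1: Discarding users.** Define a *clock* by $\tau_t=0$ for $t\le k$ and $\tau_t=\tau_{t-1}+r_t/R_t$ for $t>k$. It advances by at most $1$ per step. We choose three sets, each of value at most $\mathrm{OPT}/k$.

- $D_1$ is given by Lemma 3.1.
- Classify the user released at step $t$ by $\lfloor k\log_2R_t\rfloor\bmod k$. Let $D_2$ be a class of least value, with residue $\alpha_2$.
- Classify the user released at step $t$ by $\lfloor\tau_t/\Lambda\rfloor\bmod k$. Let $D_3$ be a class of least value, with residue $\alpha_3$.

Let $D=D_1\cup D_2\cup D_3$ and $\Delta_t=p(D\cap[t])$. The users of $[m]\setminus D$ are called *retained*. We claim that

$$\Delta_t\ge\frac{R_t}{4k},\qquad 0\le t\le m.\tag{5}$$

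This is trivial for $t\le k$, so let $t>k$. Among the intervals

$$[y,y')=\big[2^{z+\alpha_2/k},\,2^{z+(\alpha_2+1)/k}\big),\qquad z\in\mathbb Z,$$

take the last one with $y'\le R_t$. Then $y'>R_t/2$, and $y'-y=y'(1-2^{-1/k})\ge R_t/(4k)$.

Up to step $t$, the sequence $R_s$ rises in increments of at most $u_t$. So the steps with $R_s\in[y,y')$ release power at least $y'-y-u_t$. The users they release lie in $D_2\cap[t]$ and outside $T_t$. By Lemma 3.1, $T_t\cap D_1$ contributes a further $u_t$. This proves (5).

**Step 2: Choosing the checkpoints.** Call an interval $[z\Lambda,(z+1)\Lambda)$ a *window* if $z\ge0$, $z\equiv\alpha_3\pmod k$ and $(z+1)\Lambda\le\tau_m$. Let $h$ be the number of windows. The steps $t>k$ whose clock lies in the $i$-th window form an interval $(t_i^-,t_i]$, and

$$\tau_{t_i}-\tau_{t_i^-}\ge\Lambda-1\ge\ln\Gamma.$$

Since $R_{s-1}=R_s(1-r_s/R_s)\le R_se^{-r_s/R_s}$, we get $R_{t_i^-}\le R_{t_i}/\Gamma$.

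Put $t_0=0$, $t_{h+1}=m$ and $\rho_i=R_{t_i}$. All users released during $(t_i^-,t_i]$ lie in $D_3$. So for $i\in[h]$:

- (a) $\rho_{i-1}\le\rho_i/\Gamma$;
- (b) the retained users released by step $t_i$ have total power at most $\rho_i/\Gamma$;
- (c) $\Delta_{t_i}\ge\rho_i/2$.

For $i\in[h]$ let $c_i=(\sigma^*(t_i),\,T_{t_i}\setminus D,\,B_i)$, where $B_i\in\mathcal B$ satisfies

$$\frac{\rho_i}{8(k+2)}<B_i\le\frac{\rho_i}{4(k+2)}.\tag{6}$$

Such a $B_i$ exists because $u_{t_i}\le\rho_i\le nu_{t_i}$. By (a) and (6), $B_i\ge4B_{i-1}$. By (c) and (6),

$$M_i\le p(A_i)+(k+2)B_i\le P_{t_i}-\Delta_{t_i}+\rho_i/4\le P_{t_i}-\Delta_{t_i}/2.\tag{7}$$

This also holds for $i=0$.

**Step 3: Defining the stages.** For $i\in[h+1]$, *block* $i$ is the interval $(t_{i-1},t_i]$. Windows recur with period $k\Lambda$, so the clock advances by at most $k\Lambda+1$ over a block.

Divide each block into consecutive *groups*. A group starting at $s$ ends at the last $s'$ in the block with $R_{s'}\le(1+\delta)R_s$. If another group of the block follows it, then

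$$\tau_{s'+1}-\tau_s\ge\frac{R_{s'+1}-R_s}{R_{s'+1}}\ge\frac\delta2.$$

Hence a block has at most $G$ groups.

Let $E_i$ be the set of retained users of block $i$, and put $C_{h+1}=\emptyset$. The stage $\sigma_i$ serves $S_i=(E_i\cup C_i)\setminus Z_{i-1}$ as follows.

- A user $j\in E_i\setminus Z_{i-1}$ in a group $[s,s']$ is named if $j=s$ or $j\in T_{s'}$. It keeps its level $\sigma^*(j)$.
- Every other user of $E_i\setminus Z_{i-1}$ in that group is anonymous, at level $\sigma^*(s)$.
- The remaining users of $S_i$ lie in $C_i$. They are anonymous, at level $\ell_i$.

There are at most $(k+1)G=K$ named users, and at most $G+1\le K$ anonymous levels. Condition (S1) is clear. Condition (S2) holds because $A_i\subseteq A_{i-1}\cup E_i$.

A retained user of block $i$ is either served by $\sigma_i$, or lies in $Z_{i-1}$ and was served by an earlier stage. In both cases its level is no larger than under $\sigma^*$. So the nominal value is at least $(1-3/k)\mathrm{OPT}$.

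The users of the second kind in a group $[s,s']$ are all released during $(s,s']$. Their total power is therefore at most

$$R_{s'}-R_s\le\delta R_s.\tag{8}$$

**Step 4: Every variant satisfies (S3).** Let $i\in[h]$. A user of $Z_{i-1}\cup S_i$ outside $Z_i$ either lies in $C_{i-1}$, or is a retained user released by step $t_i$. By (a), (b) and (6),

$$\begin{aligned}M_{i-1}+p(S_i)&=B_{i-1}+p(Z_{i-1}\cup S_i)\\&\le p(Z_i)+(k+2)B_{i-1}+\rho_i/\Gamma\\&\le p(Z_i)+2\rho_i/\Gamma.\end{aligned}$$

By (b), the anonymous power of $\sigma_i$ is at most $\rho_i/\Gamma+(k+1)B_i$. A variant adds at most $\delta$ times this amount. If it serves the set $\widehat S$, then

$$M_{i-1}+p(\widehat S)\le p(Z_i)+3\rho_i/\Gamma+\delta(k+1)B_i.$$

Each of the last two terms is at most $B_i/2$, so the right side is at most $M_i$.

**Step 5: Feasibility.** Replace all stages by variants, and fix a level $\ell$. Let $t$ be the number of users that $\sigma^*$ serves at levels at most $\ell$, so that its profile at $\ell$ is $P_t$. By Lemma 2.1, it suffices to show that the profile $Q(\ell)$ of the plan is at most $P_t$.

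Let $i\in[h+1]$ be the largest index with $t_{i-1}\le t$. The stages before the $i$-th contribute at most $M_{i-1}$. If $i\le h$, then $t_i>t$ and so $\ell_i>\ell$. In that case the later stages, the padding of stage $i$ and the anonymous power at level $\ell_i$ contribute nothing.

At levels at most $\ell$, the original stage $\sigma_i$ serves only retained users of $(t_{i-1},t]$ and anonymous users of the group containing $t$. If $t=t_{i-1}$, it serves nobody at these levels. By (8), the anonymous users of that group have power at most $\delta R_t$. All anonymous users at these levels are released by the end of that group, so their total power is at most $(1+\delta)R_t$. Passing to a variant thus adds at most $2\delta R_t$. By (7) and (5),

$$\begin{aligned}Q(\ell)&\le M_{i-1}+(P_t-P_{t_{i-1}})-(\Delta_t-\Delta_{t_{i-1}})+3\delta R_t\\&\le P_t-\Delta_t+\Delta_{t_{i-1}}/2+R_t/(8k)\\&\le P_t-\Delta_t/2+R_t/(8k)\ \le\ P_t.\end{aligned}$$

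Hence the plan is feasible. ■

## V. The Approximation Scheme

In this section, we search for the plan of Theorem 4.2. We first compute a small family of candidate stages, and then chain them by dynamic programming.

### A. Candidate Stages

*Lemma 5.1:* For any two checkpoints, a family of assignments containing a variant of every simple stage between them can be computed in $(nLk)^{O(K)}$ time. The same holds for the simple final stages from any checkpoint.

Proof. Enumerate the named users, their levels, and a set of at most $K$ levels for the anonymous users. The levels must obey (S1), and the named users must lie outside $Z$. There are $(nLk)^{O(K)}$ choices. Fix one.

Let $\gamma=\delta/(2n)$. For a positive number $q=p(S)$, let $u$ be the largest power of a user of $E$ that does not exceed $q$. Then $u\le q\le nu$. Define the *bucket* of $q$ to be $(u,\lfloor q/(\gamma u)\rfloor)$, and give $0$ a bucket of its own. There are $O(n^3k)$ buckets, and two positive numbers in one bucket are within a factor $1+\gamma$.

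Process the unnamed users outside $Z$ one at a time, maintaining a family of partial assignments. Extend each of them by placing the current user at each anonymous level, and also by leaving it unserved unless it lies in $Z'$. For a final stage, take $Z'=\emptyset$. Among the extensions whose anonymous powers lie in the same buckets at all levels, keep one of largest value. At most $(nk)^{O(K)}$ partial assignments survive each round.

Consider any simple stage consistent with the fixed choice. By induction, after $i$ users some survivor has at least the value of the corresponding part of that stage, and at most $(1+\gamma)^i$ times its anonymous power at each level. Since $(1+\gamma)^n\le1+\delta$, some final survivor is a variant. ■

### B. Chaining The Stages

*Theorem 5.2:* **LA** has a deterministic $(1-5/k)$-approximation with running time $(nLk)^{O(k^3\log k)}\,(V+1)$.

Proof. There are $(nLk)^{O(k)}$ checkpoints. Compute the families of Lemma 5.1, and discard the non-final candidates that violate (S3). By Theorem 4.2, the remaining candidates form some feasible plan of nominal value at least $(1-3/k)\mathrm{OPT}$.

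A plan has at most $|\mathcal B|+1$ stages, so its nominal value is an integer at most $(|\mathcal B|+1)nV$. Process the checkpoints in increasing order of $B$. For each checkpoint $c$ and each nominal value, keep a sequence of candidates from $c_0$ to $c$ whose list is feasible and has the least total rate. It is found by extending the stored sequences by one candidate and checking (4) after each new piece.

This loses nothing. All sequences ending at $c$ have the same total power $M$, and lowering their total rate preserves (4) for every continuation.

Finally, append the final candidates and take a feasible plan of largest nominal value. Lemma 4.1 turns it into a feasible assignment of value at least

$$\frac{1-3/k}{1+2/k}\,\mathrm{OPT}\ge(1-5/k)\,\mathrm{OPT}.\qquad■$$

Combining this with Lemma 2.2 for $k=\lceil6/\varepsilon\rceil$ gives the main result.

*Theorem 5.3:* Let $\phi$ be continuous, concave and non-decreasing with $\phi(0)=0$. Let each $f_j$ be non-negative, non-decreasing and right-continuous, with oracles for $f_j$ and $f_j^{-1}$. Then a vector $x\in\Omega$ with

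$$\sum_{j\in E}f_j(x_j)\ge(1-\varepsilon)\max_{y\in\Omega}\sum_{j\in E}f_j(y_j)$$

can be computed deterministically in $(n/\varepsilon)^{O(\varepsilon^{-3}\log(2/\varepsilon))}$ time.

For the utilities (2), we may afterwards reset rates below $a_j$ to $0$ and rates above $b_j$ to $b_j$. Every user is then either rejected or served within its box.

### C. Two Further Applications

In the generalized incremental knapsack problem [3], item $j$ has size $p_j>0$ and earns $w_{j\ell}\ge0$ if it is inserted in period $\ell\in[L]$. The capacities are $W_1\le\dots\le W_L$. Each item is inserted at most once, and the items inserted by period $\ell$ must have total size at most $W_\ell$.

*Corollary 5.4:* The generalized incremental knapsack problem has a deterministic PTAS, with the number of periods part of the input.

Proof. Use the periods as levels and the capacities as caps. Take any slopes and $\phi(t)=\lambda_1t$, which makes the first test in (4) vacuous.

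Reset $w_{j\ell}$ to $0$ whenever $p_j>W_\ell$. Then $U=\max w_{j\ell}$ is at most the optimum, and we may assume $U>0$. Put $\mu=U/(kn)$ and

$$v_j(\ell)=\Big\lfloor\max_{\ell'\ge\ell}w_{j\ell'}/\mu\Big\rfloor.$$

Postponing an insertion preserves feasibility, so a feasible assignment yields a solution with profit at least $\mu$ times its value. Rounding loses at most $U/k$. Now apply Theorem 5.2. ■

A general point of $\Omega$ requires time sharing or rate splitting. A receiver that uses one decoding order is confined to the corner points. Such a point arises from an order of $E$, the reverse of the decoding order, by setting

$$x_j=\phi(Q_j)-\phi(Q_j-p_j),$$

where $Q_j$ is the total power of $j$ and its predecessors. The corner point with the largest minimum rate was found in [10].

*Corollary 5.5:* Under the assumptions of Theorem 5.3, and for rational powers, there is a deterministic PTAS for maximizing $\sum_jf_j(x_j)$ over the corner points. For fixed $\varepsilon$, its running time is polynomial in $n$ and the length of the powers.

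Proof. Rescale the argument of $\phi$ so that the powers are integers. By concavity, $f_j(\phi(Q)-\phi(Q-p_j))$ is non-increasing in $Q\ge p_j$. Take $U$ and $\mu$ as in Lemma 2.2; some corner point has utility at least $U$. For $i\in[kn]$, find by binary search the largest integer $d_{ji}\in[p_j,p(E)]$ at which this function is at least $i\mu$, if there is one.

Use the distinct numbers $d_{ji}$ as caps, and make the rate test vacuous as above. Let $v_j(\ell)$ be the largest $i$ with $d_{ji}\ge W_\ell$, or $0$ if there is none.

Given a feasible assignment $\sigma$, order its users by level and put the others last. Then $Q_j\le W_{\sigma(j)}$ for each served user, so the utility is at least $\mu$ times the value of $\sigma$.

Conversely, given an order, assign each user with $i=\lfloor f_j(x_j)/\mu\rfloor\ge1$ to the level with cap $d_{ji}\ge Q_j$. The users at levels at most $\ell$ all have $Q_j\le W_\ell$, so their total power is at most $W_\ell$. This assignment is feasible and loses at most $U/k$. Theorem 5.2 completes the proof. ■

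## VI. Conclusion

Over a generalized symmetric polymatroid, near-optimal rate allocation does not require concavity. For non-negative monotone utilities with value and inverse oracles, users and rates can be chosen together within a factor $1-\varepsilon$ in polynomial time for each fixed $\varepsilon$, without exceeding the capacity region. No fully polynomial scheme exists unless P = NP. For fixed demands, the exponent $\Theta(1/\varepsilon)$ is the right one under ETH.

Three questions remain. The exponent for general utilities lies between order $1/\varepsilon$ (under ETH) and order $\varepsilon^{-3}\log(1/\varepsilon)$. Our analysis discards users, so it does not cover non-concave utilities combined with minimum rates that must be granted. Finally, we do not know whether a PTAS exists for a fixed number of receive antennas greater than one.
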